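# Global and Fast Local Convergence of an SQP Algorithm Whose Only Acceptance Test Is the Area of a Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Toint proposed judging trial points by the signed area they add to a filter, hoping that a non-monotone form of this test would make second-order corrections unnecessary. It is shown that the test has this property with a memory of one iteration. The setting is a trust-region SQP algorithm that adds a multiple of the squared radius to the recorded constraint violation and uses no other acceptance test.

Suppose that iterates and model Hessians are bounded, and that restoration succeeds with steps bounded by a multiple of the decrease in violation. Then all limit points are feasible and at least one is a Fritz John point. If a limit point satisfies the Mangasarian–Fromovitz and quadratic growth conditions, the whole sequence converges to it. If, moreover, the full SQP steps are superlinear and rejected radii are cut slightly faster than linearly, these steps are eventually all accepted. With exact Lipschitz Hessians, local SQP steps, a unique multiplier and second-order sufficiency, convergence is Q-quadratic, even for the usual linear cut.

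Examples show that the memory cannot be dropped, and that the original algorithm can converge at best linearly and, as stated, can cycle among infeasible points.

## 1 Introduction

We study a filter method for the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

where $x\in\mathbb R^n$, and where $f$ and $c=(c_{\mathcal E},c_{\mathcal I})$ are smooth and possibly nonconvex.

Fletcher and Leyffer (2002) introduced filters in order to globalize sequential quadratic programming (SQP) without a penalty function. The convergence proofs of Fletcher, Leyffer and Toint (2002) and of Fletcher, Gould, Leyffer, Toint and Wächter (2002) use three safeguards: a margin around the filter, a switching condition, and a comparison of achieved with predicted reduction. These methods are exposed to the effect discovered by Maratos (1978): arbitrarily close to a solution, an excellent SQP step may increase both the objective and the constraint violation (see Fletcher, Leyffer and Toint, 2007).

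Gould and Toint (2006) replaced the margin by the signed area that a trial point adds to the dominated region, and allowed earlier gains to offset a loss. Their motive was fast local convergence without second-order corrections, but they gave no local analysis.

The established remedies work differently. Wächter and Biegler (2005) use correction steps, and Ulbrich (2004) puts a Lagrangian in the filter. Shen, Leyffer and Fletcher (2012) switch between a global and a local filter, and Gould, Loh and Robinson (2015) use a watchdog strategy. To our knowledge, these four analyses assume linearly independent active gradients and, where inequalities are present, strict complementarity. Weaker assumptions suffice for stabilized primal-dual subproblems (Shen, Zhang and Liu, 2016). One may also exempt short Newton steps from any test, in the manner of Grippo, Lampariello and Lucidi (1991). None of this work says whether the area test does what it was designed for.

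Our purpose is to prove that it does, and that it can replace all three safeguards. Section 2 describes an algorithm that keeps one filter, never returns to a stored iterate, and uses no multipliers in its test. Section 3 proves global convergence under boundedness assumptions and a bound on restoration steps. Section 4 contains the main result. Near a solution satisfying only the Mangasarian–Fromovitz and quadratic growth conditions, and for a slightly superlinear cut of the radius, SQP steps that contract the error sufficiently are eventually all accepted. The multipliers need not be unique, and the model Hessians need not converge. Section 5 shows that the original algorithm has to be changed, for global as well as local reasons.

The mechanism is particular to the area. At distance $e$ from the solution, a Maratos step loses a rectangle with two sides of order $e^2$. A step that lowers the least recorded violation gains a strip whose height does not shrink with $e$. We show that one such gain eventually pays for the loss, after which no further loss occurs.

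## 2 An Area-Filter Algorithm

We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $L(x,y)=f(x)-\langle y,c(x)\rangle$. Let $\mathcal C=\{p\mid p_{\mathcal E}=0,\ p_{\mathcal I}\ge0\}$. The violation $\theta(x)$ is the distance from $c(x)$ to $\mathcal C$ in the maximum norm. Unmarked norms are Euclidean.

A feasible point $x$ is *critical* (a Fritz John point) if

$$y_0g(x)=A(x)^Ty,\qquad \langle y,c(x)\rangle=0$$

for some $(y_0,y)\ne0$ with $y_0\ge0$ and $y_{\mathcal I}\ge0$. The Mangasarian–Fromovitz condition (MFCQ) holds at $x$ when $y_0=0$ is impossible. A critical point is then a Karush–Kuhn–Tucker (KKT) point.

### 2.1 Newton steps and short steps

Iteration $k$ uses a symmetric matrix $H_k$, together with

$$m_k(x,s)=f(x)+\langle g(x),s\rangle+\tfrac12\langle s,H_ks\rangle,\qquad S(x)=\{s\mid c(x)+A(x)s\in\mathcal C\}.$$

It first tries a *Newton step*, meaning a KKT point for the minimization of $m_k(x_k,\cdot)$ over $S(x_k)$. Thus $s\in S(x_k)$ and, for some $y$ with $y_{\mathcal I}\ge0$,

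$$g(x_k)+H_ks=A(x_k)^Ty,\qquad \langle y,c(x_k)+A(x_k)s\rangle=0. \tag{2.1}$$

We use this name whether or not $H_k$ is an exact Hessian.

If this step is unavailable or rejected, a trust region is imposed. A *short step* from $x$ with radius $\Delta$ is any $s\in S(x)$ with $\|s\|\le\Delta$ such that

$$m_k(x,s)\le f(x)+\langle g(x),q\rangle+\tfrac12(1+\|H_k\|)\|q\|^2\quad\text{for all } q\in S(x),\ \|q\|\le\Delta. \tag{2.2}$$

This is a Cauchy-type condition. The minimizer of the right-hand side satisfies it, so only a convex problem need be solved.

After a rejection, $\Delta$ is replaced by

$$R(\Delta)=\gamma\Delta\min[1,\kappa_\mu\Delta^\mu],\qquad \gamma\in(0,1),\quad\kappa_\mu>0,\quad\mu\in[0,\tfrac23). \tag{2.3}$$

The choice $\mu=0$ is the usual rule.

### 2.2 Restoring compatibility

If $S(x)$ has no element of norm at most $\Delta$, a restoration procedure is asked for a point $x'$ such that $S(x')$ has one. For a fixed $\kappa_r>0$, we require

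$$\|x'-x\|\le\kappa_r[\theta(x)-\theta(x')]. \tag{2.4}$$

This holds if the procedure at least halves the violation while moving a distance $O(\theta(x))$, as is customary in inexact restoration (Martínez, 2001). Gould and Toint do not need (2.4). On the other hand, we do not ask $x'$ to be acceptable to the filter. The procedure may fail, for instance near an infeasible local minimizer of $\theta$.

### 2.3 The area test

Fix $\sigma>0$. A step $s$ from $x$ with radius $\Delta$ is represented by the pair

$$z=(h,f(x+s)),\qquad h=\theta(x+s)+\sigma\Delta^2, \tag{2.5}$$

where $\Delta=\|s\|$ for a Newton step. The term $\sigma\Delta^2$ keeps the filter active when the iterates are feasible. Inequalities between pairs, strict or not, are meant in both components.

Let $z_j=(h_j,f_j)$, $j\le k$, be the pairs accepted so far, and let $\mathcal D_k$ be the current dominated region. Entering $z$ changes this region into

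$$\mathcal D_k\oplus z=(\mathcal D_k\setminus\{w\mid w<z\})\cup\{w\mid w\ge z\}.$$

This is the update of Gould and Toint. An undominated pair enlarges the region, and a dominated pair cuts it back.

For a fixed $\kappa_F>0$, let $\mathcal B$ be the set of pairs $w\le\max[z_0,\dots,z_k,z]+(\kappa_F,\kappa_F)$, the maximum being componentwise. The contribution of $z$ is

$$\alpha_k(z)=\operatorname{area}\big((\mathcal D_k\oplus z)\cap\mathcal B\big)-\operatorname{area}(\mathcal D_k\cap\mathcal B).$$

This one formula covers the cases of their definition, with maxima taken over all past pairs.

For a fixed $\gamma_F>0$, the *surplus* of $z$ is $\alpha_k(z)-\gamma_Fh^2$. Let $\beta_k$ be the surplus with which $z_k$ was accepted. We call $z$ *acceptable* if

$$\alpha_k(z)-\gamma_Fh^2+\max[\beta_k,0]\ge0. \tag{2.6}$$

This is their test (2.20)–(2.21), with $h$ in place of $\theta$ and a single past term.

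### 2.4 Statement of the algorithm

**Algorithm 2.1: Area-Filter Algorithm**

- **Step 0: Initialization.** Choose $x_0$, $h_0>0$ with $h_0\ge\theta(x_0)$, $\Delta_{\max}>0$, and the constants above. Set $z_0=(h_0,f(x_0))$, $\mathcal D_0=\{w\mid w\ge z_0\}$, $\beta_0=0$ and $k=0$.
- **Step 1: Newton step.** Choose $H_k$ and set $\hat x=x_k$. Seek a Newton step $s$ with $\|s\|\le\Delta_{\max}$. If none is found, set $\Delta=\Delta_{\max}$ and go to Step 2. If $s=0$, stop. Otherwise set $\Delta=\|s\|$ and go to Step 3.
- **Step 2: Short step.** Replace $\Delta$ by $R(\Delta)$. If necessary, replace $\hat x$ by the result of restoration, and stop if this fails. Compute a short step $s$ from $\hat x$.
- **Step 3: Test.** Form the pair $z$ of $\hat x+s$. If (2.6) fails, go to Step 2.
- **Step 4: Update.** Set $x_{k+1}=\hat x+s$, $\Delta_k=\Delta$, $z_{k+1}=z$, $\beta_{k+1}=\alpha_k(z)-\gamma_Fh^2$ and $\mathcal D_{k+1}=\mathcal D_k\oplus z$. Increase $k$ by one and go to Step 1.

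A stop in Step 1 occurs only at a KKT point. As in Fletcher, Leyffer and Toint (2002), a small radius is not carried over to the next iteration.

## 3 Convergence to Critical Points

Throughout Sections 3 and 4, we suppose that the algorithm does not stop and that the following hold.

- **AS1:** $f$ and $c$ are of class $C^2$.
- **AS2:** $1+\|H_k\|\le\kappa_H$ for all $k$.
- **AS3:** all points $x_k$ and $\hat x$ lie in a compact set $X$.
- **AS4:** every restoration succeeds and satisfies (2.4).

Taylor's theorem gives a constant $\kappa$ such that every trial step satisfies

$$\begin{gathered}\sigma\Delta^2\le h\le\kappa\Delta^2,\qquad |f(\hat x+s)-m_k(\hat x,s)|\le\kappa\Delta^2,\\ \|c(\hat x+s)-c(\hat x)-A(\hat x)s\|\le\kappa\Delta^2.\end{gathered} \tag{3.1}$$

We write $\theta_k=\theta(x_k)\le h_k$ and $h_k^{\min}=\min_{j\le k}h_j>0$. By induction,

$$\mathcal D_k\subseteq\bigcup_{j\le k}\{w\mid w\ge z_j\}. \tag{3.2}$$

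All our estimates of gained area come from the following observation.

**Lemma 3.1** *Suppose that $a,b\in(0,\kappa_F]$ and that no $j\le k$ has $z_j<z+(a,b)$. Then $\alpha_k(z)\ge ab$. In particular,*

$$\alpha_k(z)\ge\kappa_F\min[\kappa_F,\ h_k^{\min}-h]\quad\text{if } h<h_k^{\min}. \tag{3.3}$$

**Proof.** By (3.2), $\mathcal D_k$ contains no $w<z+(a,b)$. Entering $z$ therefore removes nothing and adds the rectangle $z\le w<z+(a,b)$, which lies in $\mathcal B$. □

We next show that the test forces the steps to vanish.

**Lemma 3.2** *Each iteration makes finitely many trials, and $\sum_kh_k^2<\infty$. Hence $h_k$, $\theta_k$, $\Delta_k$ and $\|x_{k+1}-x_k\|$ tend to zero.*

**Proof.** By (3.1) and (3.3), the surplus of a trial is positive once $\Delta$ is small enough. This proves the first claim.

Let $a_k$ be the area of the part of $\mathcal D_k$ below $\max[z_0,\dots,z_k]+(\kappa_F,\kappa_F)$. This corner is non-decreasing in $k$, so $\alpha_k(z_{k+1})\le a_{k+1}-a_k$. The $a_k$ are bounded because of AS3, (3.1) and (3.2).

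By (2.6), each negative $\beta_{j+1}$ is preceded by a positive $\beta_j\ge-\beta_{j+1}$. Since $\beta_0=0$, it follows that $\sum_{j=1}^k\beta_j\ge0$. Hence $\gamma_F\sum_{j=1}^kh_j^2\le a_k$.

Finally, $\sigma\Delta_k^2\le h_{k+1}$ and $\|x_{k+1}-x_k\|\le\kappa_r\theta_k+\Delta_k$. □

The analysis, though not the algorithm, uses a penalty function. For $\rho>0$, let $\phi(h,f)=f+\rho h$ and $\phi_k=\phi(z_k)$.

**Lemma 3.3** *Suppose that $Z\subseteq X$ is a compact set of feasible non-critical points. Then there are $r,\rho,\epsilon,\Delta_*>0$ with the following property. If $k$ is large and $\operatorname{dist}(x_k,Z)\le r$, the radius set in Step 1 is at least $\Delta_*$, and every short step with $\Delta\le\Delta_*$ satisfies*

$$\phi(z)\le\phi_k-\epsilon(\Delta+\|\hat x-x_k\|). \tag{3.4}$$

*For such $k$,*

$$\phi_{k+1}\le\phi_k-\epsilon\|x_{k+1}-x_k\|. \tag{3.5}$$

**Proof.** Let $x_*\in Z$. By Motzkin's theorem, $A_{\mathcal E}(x_*)$ has full row rank and there is a $d$ with $\|d\|\le1$ and

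$$A_{\mathcal E}(x_*)d=0,\qquad c_{\mathcal I}(x_*)+A_{\mathcal I}(x_*)d>0,\qquad\langle g(x_*),d\rangle<0.$$

For $\hat x$ near $x_*$ and $\Delta\le1$, let $\hat d$ be the projection of $d$ onto the null space of $A_{\mathcal E}(\hat x)$, and set

$$q=-A_{\mathcal E}(\hat x)^+c_{\mathcal E}(\hat x)+\tfrac12\Delta\hat d.$$

Then $q$ satisfies the linearized equalities and, evaluating at $\hat x$,

$$c_{\mathcal I}+A_{\mathcal I}q=(1-\tfrac12\Delta)c_{\mathcal I}+\tfrac12\Delta(c_{\mathcal I}+A_{\mathcal I}\hat d)+O(\theta(\hat x)).$$

Hence there are $b,\epsilon>0$ such that $\theta(\hat x)\le b\Delta$ implies $q\in S(\hat x)$, $\|q\|\le\Delta$ and $\langle g(\hat x),q\rangle\le-2\epsilon\Delta$. In this case (2.2) and (3.1) give, for some $M$,

$$f(\hat x+s)\le f(\hat x)+M\theta(\hat x)-2\epsilon\Delta+M\Delta^2. \tag{3.6}$$

If $\theta(\hat x)>b\Delta$, then (3.6) holds for large $M$ because $f(\hat x+s)-f(\hat x)=O(\Delta)$. By compactness, (3.6) holds with uniform constants within some distance $2r$ of $Z$.

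Let $G$ be a Lipschitz constant of $f$ on $X$, and take $\rho\ge\max[M,(G+\epsilon)\kappa_r]$. By (2.4), $\|\hat x-x_k\|\le\kappa_r[\theta_k-\theta(\hat x)]$. This is at most $r$ for large $k$, and it implies

$$f(\hat x)+\rho\theta(\hat x)\le\phi_k-\epsilon\|\hat x-x_k\|.$$

Together with (3.6), this yields (3.4) if $\Delta_*\le\min[1,\Delta_{\max},\epsilon/(M+\rho\kappa)]$.

Newton steps are bounded away from zero near $Z$. Otherwise, normalizing $(1,y)$ in (2.1) and passing to the limit would give a critical point in $Z$. Reducing $r$ and $\Delta_*$ therefore gives the claim on Step 1. Since $\Delta_k\to0$, the accepted step is eventually a short step with $\Delta_k<\Delta_*$, and (3.5) follows from (3.4). □

We can now show that the iterates move past any non-critical point.

**Lemma 3.4** *Suppose that $x_*$ is a non-critical limit point. Then $\liminf f_k<f(x_*)$.*

**Proof.** Apply Lemma 3.3 with $Z=\{x_*\}$. Assume first that $\|x_k-x_*\|\le r$ for all $k\ge K$, with $K$ large. Then $\phi_k$ is non-increasing for $k\ge K$.

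Consider a short step with $\Delta\le\Delta_*$ at such an iteration, and let $a=\epsilon\Delta/(1+\rho)$. By (3.4), $\phi(z+(a,a))\le\phi_j$ for $K\le j\le k$. If $\Delta$ is below a threshold $\bar\Delta\le\Delta_*$ independent of $k$, then also

$$h+a\le h_K^{\min},\qquad a\le\kappa_F,\qquad a^2\ge\gamma_F\kappa^2\Delta^4.$$

Lemma 3.1 shows that the step is accepted. Hence $\Delta_k\ge R(\bar\Delta)$, contradicting Lemma 3.2.

The iterates therefore leave the ball infinitely often. By (3.5), each late passage from within $r/2$ of $x_*$ to the outside of the ball lowers $\phi_k$ by at least $\epsilon r/2$. Since $\phi_k-f_k\to0$, the result follows. □

**Theorem 3.5** *Suppose that AS1–AS4 hold and that Algorithm 2.1 does not stop. Then every limit point is feasible, and every limit point at which $f=\liminf f_k$ is critical. If the values of $f$ at the critical points in $X$ contain no interval, then $f_k$ converges and every limit point is critical.*

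**Proof.** Only the last statement remains. If $f_k$ does not converge, choose a non-critical value $v$ strictly between its lower and upper limits. Apply Lemma 3.3 to the set $Z$ of feasible points of $X$ with $f=v$.

Infinitely many $k$ satisfy $\phi_k\le v<\phi_{k+1}$. By Lemma 3.2, these $x_k$ approach $Z$, which contradicts (3.5). So $f_k$ converges, and Lemma 3.4 completes the proof. □

This level-crossing argument is familiar from the theory of subgradient methods.

## 4 Fast Local Convergence

We now add an assumption on one limit point.

- **AS5:** $x_*$ is a limit point at which MFCQ holds, and $f(x)-f(x_*)$ is at least a positive multiple of $\|x-x_*\|^2$ for feasible $x$ near $x_*$.

We normalize $f(x_*)=0$ and write $c_*=c(x_*)$.

By MFCQ (Robinson, 1975, 1976), every $x$ near $x_*$ is within $O(\theta(x))$ of the feasible set, and $S(x)$ contains a *normal step* of norm $O(\theta(x))$. The first property and AS5 give $\rho_0,\lambda>0$ such that, near $x_*$,

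$$f(x)+\rho_0\theta(x)\ge\lambda\|x-x_*\|^2. \tag{4.1}$$

### 4.1 Convergence of the whole sequence

Our first lemma is a variant of estimates of Anitescu (2000). We include a proof for completeness.

**Lemma 4.1** *Suppose that AS5 holds. Then there is $b>0$ such that, whenever $0<e=\|x-x_*\|\le b$ and $\theta(x)\le be$, some $q\in S(x)$ satisfies $\|q\|\le e$ and $\langle g(x),q\rangle\le\theta(x)/b-be^2$.*

**Proof.** Otherwise, for each $j$ there is a point $x$ that violates the claim with $b=1/j$. We omit the index $j$ from $x$, $e$, $\theta$ and $y$.

The normal step has norm $o(e)$. By convex duality, the least value of $\langle g(x),q\rangle$ over $q\in S(x)$, $\|q\|\le e$, therefore equals

$$-e\|\nabla_xL(x,y)\|-\langle y,c(x)\rangle$$

for some $y$ with $y_{\mathcal I}\ge0$. Hence

$$e\|\nabla_xL(x,y)\|+\sum_{i\in\mathcal I}y_i\max[c_i(x),0]+(j-\|y\|_1)\theta<e^2/j. \tag{4.2}$$

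If $y$ were unbounded, dividing by $e\|y\|_1$ and passing to the limit would contradict MFCQ. So $y\to\bar y$ along a subsequence, and each of the three terms in (4.2) is $o(e^2)$. In particular, $\theta=o(e^2)$ and $\bar y$ is a multiplier at $x_*$.

For $i\in\mathcal I$ and large $j$, we have $\bar y_i\le2y_i$ and $c_i(x_*)\le2\max[c_i(x),0]$. Thus $\langle y,c(x)\rangle$, $\langle\bar y,c(x)\rangle$ and $\langle y,c_*\rangle$ are $o(e^2)$, while $\langle\bar y,c_*\rangle=0$. With $d=x-x_*$, and using $\nabla_xL(x_*,\bar y)=0$, we obtain

$$\begin{aligned}2f(x)&=2L(x,\bar y)+o(e^2)=\langle\nabla_xL(x,\bar y),d\rangle+o(e^2)\\&=\langle\nabla_xL(x,y),d\rangle+\langle y-\bar y,c(x)-c_*\rangle+o(e^2)=o(e^2).\end{aligned}$$

This contradicts (4.1). □

**Lemma 4.2** *Suppose that AS5 holds. Then $x_k\to x_*$.*

**Proof.** Critical points near $x_*$ satisfy MFCQ, so they have $\langle g(x),q\rangle\ge0$ for all $q\in S(x)$. By Lemma 4.1, $x_*$ is the only critical point in the closed ball of any small radius $r$ about it.

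Choose $v>0$ smaller than $f$ at all feasible points on the boundary of this ball. Apply Lemma 3.3 to the set $Z$ of feasible points of $X$ in the ball with $f=v$. Call $k$ *trapped* if $x_k$ is in the ball and $\phi_k\le v$. Infinitely many $k$ are trapped.

Suppose that infinitely many trapped $k$ have an untrapped successor. By Lemma 3.2, a subsequence of these $x_k$ then either tends to a feasible boundary point with $f\le v$, or approaches $Z$ with $\phi_{k+1}>\phi_k$. Both are impossible. So all large $k$ are trapped, and $r$ was arbitrary. □

### 4.2 Areas near the solution

Let $e_k=\|x_k-x_*\|$. The next assumption says that the Newton steps deserve to be accepted.

- **AS6:** for all large $k$, Step 1 finds a Newton step $s_k^N$ with $\|x_k+s_k^N-x_*\|\le\omega e_k$.

The constant $\omega\in(0,\frac12]$ is defined in (4.7). It depends only on the problem, $x_*$, $X$, $\kappa_H$ and the parameters of the algorithm. Superlinear steps always satisfy AS6. Note that AS6 implies $\frac12e_k\le\|s_k^N\|\le2e_k$, and that $e_k>0$ because the algorithm does not stop.

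We now fix $\rho\ge\rho_0+1$. Lemmas 4.5 and 4.6 impose two further lower bounds on $\rho$, which depend only on the problem, $x_*$, $X$ and the parameters. By (4.1), there is an index $K_0$ such that

$$\phi_k\ge\lambda e_k^2+h_k\quad\text{for }k\ge K_0. \tag{4.3}$$

Define $\Phi_k=\min_{K_0\le j\le k}\phi_j$. This number is positive and tends to zero.

**Lemma 4.3** *Suppose that AS5 and AS6 hold. There is a constant $\kappa_N$, independent of $\omega$, such that for large $k$ the pair $z^N=(h^N,f^N)$ of the Newton step satisfies*

$$\tfrac14\sigma e_k^2\le h^N\le\kappa_Ne_k^2,\qquad\phi(z^N)\le\kappa_Ne_k^2, \tag{4.4}$$

$$\alpha_k(z^N)\ge-\kappa_N^2e_k^4. \tag{4.5}$$

*Moreover, for large $k$, every trial pair with $\phi(z)<\Phi_k$ satisfies*

$$\alpha_k(z)\ge\left(\frac{\Phi_k-\phi(z)}{1+\rho}\right)^2. \tag{4.6}$$

**Proof.** The bounds on $h^N$ follow from (3.1). By MFCQ, the vectors $y$ in (2.1) approach the bounded set of multipliers at $x_*$. With $d^+=x_k+s_k^N-x_*$, (2.1) gives

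$$\begin{aligned}f^N&=\langle g(x_k),d^+\rangle+O(e_k^2)=\langle y,A(x_k)d^+\rangle+O(e_k^2)\\&=\langle y,c(x_k)+A(x_k)s_k^N-c_*\rangle+O(e_k^2).\end{aligned}$$

The last inner product equals $-\langle y,c_*\rangle\le0$. This proves (4.4).

All trial pairs tend to $(0,0)$, so $h^N<h_{K_0}^{\min}$ for large $k$. By (3.2), a pair removed when $z^N$ is entered then lies above some $z_j$ with $j\ge K_0$. Both its first component and its value of $\phi$ are therefore positive. It thus belongs to $(0,h^N)\times(-\rho h^N,f^N)$, a rectangle of area $h^N\max[\phi(z^N),0]$. This proves (4.5).

For (4.6), let $a=(\Phi_k-\phi(z))/(1+\rho)$. For large $k$, we have $a\le\kappa_F$ and $h+a\le h_{K_0}^{\min}$. Since $\phi(z+(a,a))=\Phi_k$, Lemma 3.1 applies to the square of side $a$. □

We now set

$$\zeta=\min\left[\frac1\lambda,\ \frac1{2\kappa_N},\ \frac1{2(1+\rho)\kappa_N\sqrt{\gamma_F}}\right],\qquad\omega^2=\min\left[\frac14,\ \zeta\lambda,\ \frac{\zeta\sigma}4\right], \tag{4.7}$$

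and call iteration $k$ *fast* if $e_k^2\le\zeta\Phi_k$. One late fast iteration is enough for our purpose.

**Lemma 4.4** *Suppose that AS5 and AS6 hold and that $k$ is large.*

*(a) If $\Phi_k\ge\lambda e_k^2$ and the Newton step is accepted, then iteration $k+1$ is fast.*

*(b) If iteration $k$ is fast, its Newton step has non-negative surplus and iteration $k+1$ is fast.*

**Proof.** In case (a), (4.3), (4.4) and (4.7) give

$$\zeta\Phi_{k+1}\ge\zeta\min[\Phi_k,h^N]\ge\omega^2e_k^2\ge e_{k+1}^2.$$

In case (b), $\phi(z^N)\le\kappa_N\zeta\Phi_k\le\frac12\Phi_k$. By (4.6),

$$\alpha_k(z^N)\ge\frac{\Phi_k^2}{4(1+\rho)^2}\ge\gamma_F(\kappa_N\zeta\Phi_k)^2\ge\gamma_F(h^N)^2.$$

Part (a) applies because $\zeta\le1/\lambda$. □

### 4.3 Runs without fast iterations

We next describe what the algorithm would have to do to avoid fast iterations for ever. The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

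**Lemma 4.5** *Suppose that AS5 and AS6 hold, that $\mu>0$, and that only finitely many iterations are fast. Then there are $K$, $\epsilon>0$ and numbers $\ell_k$ such that, for all $k\ge K$, the Newton step is rejected and*

$$\ell_k\asymp e_k^2,\qquad\Delta_k\asymp e_k^{1+\mu},\qquad\ell_{k+1}\le\ell_k-\epsilon e_k\Delta_k. \tag{4.8}$$

**Proof.** Take $\ell_k=\phi_k$. Since $\phi_k$ is positive and tends to zero, there are arbitrarily large $K$ with $\phi_K=\Phi_K$. We show that this equality persists.

Let $\phi_k=\Phi_k$, with $k$ large. Since $k$ is not fast, (4.3) gives

$$\lambda e_k^2+h_k\le\phi_k<e_k^2/\zeta.$$

In particular, $\theta_k=O(e_k^2)$. Since $k+1$ is not fast, Lemma 4.4(a) shows that the Newton step is rejected. The next radius satisfies $\Delta\asymp e_k^{1+\mu}$, so that $e_k^2=o(\Delta)$ and $\Delta=o(e_k)$.

Let $n_k$ be the normal step, let $\bar q$ be given by Lemma 4.1, and set $t=\Delta/(2e_k)$. Then $q=(1-t)n_k+t\bar q$ lies in $S(x_k)$ and has norm at most $\Delta$, so no restoration occurs. If $\rho$ was chosen large enough, then

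$$\langle g(x_k),q\rangle\le\rho\theta_k-\tfrac12be_k\Delta.$$

By (2.2) and (3.1), the short step satisfies

$$\phi(z)\le\phi_k-\tfrac12be_k\Delta+O(\Delta^2)\le\Phi_k-\tfrac14be_k\Delta.$$

By (4.6), its contribution is at least a fixed multiple of $e_k^2\Delta^2$, whereas $\gamma_Fh^2=O(\Delta^4)$. The step is therefore accepted, and $\phi_{k+1}=\Phi_{k+1}$. □

For $\mu=0$, accepted short steps may increase $\phi$. If the Hessians are accurate, a Lagrangian can take its place in the proof. Given a multiplier $y_*$, let $\mathcal I_+$ index the inequalities with positive multiplier, and $\mathcal I_0$ the other active inequalities.

- **AS7:** $x_*$ has a unique multiplier $y_*$, and $H_k\to W=\nabla_{xx}L(x_*,y_*)$. Moreover, $\langle d,Wd\rangle>0$ for every $d\ne0$ such that $A(x_*)d$ vanishes on $\mathcal E\cup\mathcal I_+$ and is non-negative on $\mathcal I_0$.

**Lemma 4.6** *The conclusion of Lemma 4.5 also holds for $\mu=0$ if AS7 is added to its other assumptions.*

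**Proof.** We use two consequences of AS7.

First, uniqueness of $y_*$ is equivalent to the strict form of MFCQ (Kyparisis, 1985). That is, the gradients indexed by $\mathcal E\cup\mathcal I_+$ are independent, and some direction orthogonal to them has positive inner product with those indexed by $\mathcal I_0$. Hence, for $x$ near $x_*$ and any vector $u$, there is $v=O(\|u\|)$ with

$$[A(x)v]_i=u_i\quad(i\in\mathcal E\cup\mathcal I_+),\qquad[A(x)v]_i\ge u_i\quad(i\in\mathcal I_0). \tag{4.9}$$

Second, if $\lambda$ was chosen small enough, there is an $M$ such that

$$\langle d,Wd\rangle+\langle y_*,p\rangle+M\|p-c_*-A(x_*)d\|^2\ge4\lambda\|d\|^2 \tag{4.10}$$

for all $p\in\mathcal C$ and all small $d$. To see this, note that $\langle y_*,p\rangle\ge0$. A sequence violating (4.10) with $d\to0$, $M\to\infty$ and $\lambda\to0$ would have $p-c_*-A(x_*)d=o(\|d\|)$ and $\langle y_*,p\rangle=O(\|d\|^2)$. Any limit of $d/\|d\|$ would then contradict AS7.

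*The induction.* For each trial step, define

$$p=c(\hat x)+A(\hat x)s\in\mathcal C,\qquad\ell=L(\hat x+s,y_*)+\langle y_*,p\rangle.$$

Let $p_k$ and $\ell_k$ belong to the step that produced $x_k$. If $\rho\ge\kappa\|y_*\|/\sigma$, then (3.1) gives

$$\ell\le\phi(z)\le\ell+2\rho h. \tag{4.11}$$

Let $\tau=\min[\frac14,\lambda/(4\kappa_H)]$, and choose $b_1\in(0,\frac12)$ with

$$4\rho\kappa b_1\le\lambda\tau,\qquad2(1+\rho)\sqrt{\gamma_F}\,\kappa b_1\le\lambda\tau.$$

Set $b_0=R(1)b_1$ and $M_1=\zeta^{-1}\max\big[1,\ 4\kappa/\min[\lambda,\sigma b_0^2]\big]$. We claim that

$$\ell_k\le\Phi_k\quad\text{and}\quad h_k\le M_1e_k^2 \tag{4.12}$$

for all $k\ge K$, where $K$ is large and $\phi_K=\Phi_K$. For $k=K$, this follows from (4.11), (4.3) and the fact that $K$ is not fast.

Assume (4.12), and write $d=x_k-x_*$ and $e=e_k$. Then $p_k=c(x_k)+O(e^2)$, so (4.10) gives

$$\langle d,Wd\rangle+\langle y_*,p_k\rangle\ge4\lambda e^2-o(e^2). \tag{4.13}$$

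Since $\ell_k=\frac12\langle d,Wd\rangle+\langle y_*,p_k\rangle+o(e^2)$, it follows that

$$\lambda e^2\le\ell_k\le\Phi_k<e^2/\zeta.$$

By Lemma 4.4(a), the Newton step is rejected.

*Short steps decrease $\ell$.* Let $\Delta\in[b_0e,2e]$ and $t=\tau\Delta/e\le\frac12$. We have

$$c(x_k)-tA(x_k)d=(1-t)p_k+tc_*+O(e^2).$$

By (4.9), there is therefore $q=-td+O(e^2)$ in $S(x_k)$ with

$$\langle y_*,c(x_k)+A(x_k)q\rangle=(1-t)\langle y_*,p_k\rangle.$$

As $\|q\|\le2\tau\Delta\le\Delta$, no restoration occurs. Using $\nabla_xL(x_k,y_*)=Wd+o(e)$ and (4.13), we find

$$\begin{aligned}f_k+\langle g(x_k),q\rangle&=L(x_k,y_*)+\langle\nabla_xL(x_k,y_*),q\rangle+(1-t)\langle y_*,p_k\rangle\\&\le\ell_k-4\lambda\tau e\Delta+o(e^2).\end{aligned}$$

Also $\frac12\kappa_H\|q\|^2\le\lambda\tau e\Delta$. Because $H_k\to W$, a short step has $\ell=m_k(x_k,s)+o(e^2)$. These remainders are uniform in $\Delta$, so (2.2) gives

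$$\ell\le\ell_k-\lambda\tau e\Delta. \tag{4.14}$$

*The accepted radius.* If in addition $\Delta\le b_1e$, then (4.11), (4.12) and (4.14) give $\phi(z)\le\Phi_k-\frac12\lambda\tau e\Delta$. By (4.6) and the choice of $b_1$, the step is accepted. The radius starts above $b_1e$ and each cut multiplies it by $R(1)$. Hence $b_0e\le\Delta_k\le2e$, and the accepted step satisfies (4.14).

It follows that $\ell_{k+1}\le\min[\Phi_k,\phi_{k+1}]=\Phi_{k+1}$. Since $k+1$ is not fast,

$$e_{k+1}^2>\zeta\Phi_{k+1}\ge\zeta\min[\lambda,\sigma b_0^2]e^2.$$

Thus $h_{k+1}\le4\kappa e^2\le M_1e_{k+1}^2$. This completes the induction, and (4.8) has been established along the way. □

### 4.4 The main result

The memory in (2.6) has not yet been used to accept any step. It now rules out the runs just described.

**Theorem 4.7** *Suppose that AS1–AS6 hold and that Algorithm 2.1 does not stop. Suppose also that either $0<\mu<\frac23$, or $\mu=0$ and AS7 holds. Then $x_k\to x_*$, and $x_{k+1}=x_k+s_k^N$ for all large $k$. In particular, the convergence is Q-superlinear if $\|x_k+s_k^N-x_*\|=o(e_k)$.*

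**Proof.** By Lemmas 4.2 and 4.4(b), it suffices to show that infinitely many iterations are fast. Assume the contrary. Then, for $k\ge K$, all Newton steps are rejected and (4.8) holds. In particular, $\ell_k$ decreases to zero.

Let $j\ge K$. The rejection at iteration $j+1$, with (2.6), (4.4) and (4.5), shows that

$$\beta_{j+1}<(1+\gamma_F)\kappa_N^2e_{j+1}^4.$$

Hence $\alpha_j(z_{j+1})=\beta_{j+1}+\gamma_Fh_{j+1}^2$ is at most a fixed multiple of $\ell_j^2$. By (3.3), for large $j$,

$$h_j^{\min}-h_{j+1}^{\min}=O(\ell_j^2).$$

By (4.8), $\ell_j^{1+\mu/2}=O(\ell_j-\ell_{j+1})$. Since $h_j^{\min}\to0$, summation gives

$$h_k^{\min}=O\Big(\sum_{j\ge k}\ell_j^{1-\mu/2}(\ell_j-\ell_{j+1})\Big)=O\big(\ell_k^{2-\mu/2}\big). \tag{4.15}$$

On the other hand, (4.8) gives an $\epsilon'>0$ such that $h_j\ge\sigma\Delta_{j-1}^2\ge\epsilon'\ell_k^{1+\mu}$ for $K<j\le k$. Thus

$$h_k^{\min}\ge\min\big[h_K^{\min},\ \epsilon'\ell_k^{1+\mu}\big].$$

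Since $1+\mu<2-\mu/2$, this contradicts (4.15) for large $k$. □

To obtain a quadratic rate, we use a theorem of Bonnans (1994). Suppose that $x_*$ has a unique multiplier $y_*$ satisfying the second-order condition in AS7, and that the second derivatives of $f$ and $c$ are Lipschitz near $x_*$. Then, for $(x_k,y_k)$ near $(x_*,y_*)$ and $H_k=\nabla_{xx}L(x_k,y_k)$, there is a Newton step with

$$\|x_k+s_k^N-x_*\|=O(e_k^2+\|y_k-y_*\|^2).$$

We call such a step *local*. As multiplier estimate, we take

$$y_k\in\operatorname*{argmin}_{y_{\mathcal I}\ge0}\ \|\nabla_xL(x_k,y)\|^2+\sum_{i\in\mathcal I}(y_ic_i(x_k))^2. \tag{4.16}$$

**Corollary 4.8** *Suppose that AS1–AS4 hold, that the algorithm does not stop, and that a limit point $x_*$ satisfies the assumptions of Bonnans just stated. Suppose also that, for $x_k$ near $x_*$, Step 1 uses $H_k=\nabla_{xx}L(x_k,y_k)$ with (4.16) and returns a local Newton step. Then $x_k\to x_*$ Q-quadratically, for every $\mu\in[0,\frac23)$.*

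**Proof.** Uniqueness of the multiplier implies MFCQ, and the second-order condition implies quadratic growth. So AS5 holds and $x_k\to x_*$.

The objective in (4.16) is $O(e_k^2)$ at $y_*$. Hence $y_k$ satisfies the linear system defining the multipliers at $x_*$ with error $O(e_k(1+\|y_k\|))$. Hoffman's error bound gives $y_k-y_*=O(e_k)$. Thus AS7 holds and $\|x_k+s_k^N-x_*\|=O(e_k^2)$, so Theorem 4.7 applies. □

## 5 Three Examples

The first two examples concern the algorithm of Gould and Toint, and the prefix GT refers to the numbering in the report version of their paper. The third concerns our own algorithm.

### 5.1 The original algorithm can cycle

That algorithm measures the contribution of a trial point before the current iterate has been entered in the filter. The same area can then be credited twice, which invalidates the summation in GT Lemma 3.3.

Let $n=1$, with one equality constraint, and let $x_0,x_1,\dots$ repeat the values $2,-2,1,-1$. Choose a smooth $c$ with $c'\ge\frac14$, with $c(x_k)=x_k$, and with slopes $\frac12,\frac23,\frac12,\frac13$ at these four points. The SQP step then leads from $x_k$ to $x_{k+1}$. Let $f$ be smooth, equal to $1$ near $2$, and equal to $0$ near the other three points.

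Take $H_k=0$, a large constant radius, $\kappa_F=1$, $\gamma_F=10^{-4}$, and reference iteration $r(k)=\max[0,k-11]$. The predicted reduction is zero, so every successful iteration updates the filter and bypasses the ratio test. The $(\theta,f)$-pairs repeat

$$(2,1),\quad(2,0),\quad(1,0),\quad(1,0).$$

The first three contributions are $1$, $3$ and $2$. (The third is $1$ if redundant entries are discarded.) These steps pass GT (2.20). From $k=3$ on, the contributions repeat

$$-1,\quad0,\quad1,\quad1,$$

because the square $[1,2]\times[0,1]$ is lost once and credited twice in each cycle. For $k\ge3$, the left side of GT (2.21) is therefore at least $3$, and its right side is at most $48\cdot10^{-4}$.

All steps are accepted and no restoration occurs. The assumptions of GT Theorem 3.15 hold, yet every limit point is infeasible. That theorem therefore fails as stated.

### 5.2 The original algorithm can be confined to a linear rate

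The ratio test creates a persistent Maratos effect, of the kind that Yuan (1984) found for nonsmooth trust-region methods. Consider

$$\text{minimize } \tfrac12u^2+Yc(u,v)\quad\text{subject to}\quad c(u,v)=v+u^2\ge0. \tag{5.1}$$

For $Y>0$, the origin satisfies linear independence, strict complementarity and second-order sufficiency, with $W=\operatorname{diag}(1,0)$.

Use $H_k=W$ and exact solutions of the trust-region subproblems. Let $\eta\in(0,1)$ be the threshold in GT (2.24), and set

$$Y=8/\eta^2,\qquad\bar t=\eta/4,\qquad b=\bar t/(1-\bar t)<\tfrac13.$$

Start at any point with $f\le\frac14$ and

$$u>0,\qquad0\le c\le b^2u^2. \tag{5.2}$$

Since $c$ is convex, all iterates are feasible. Every accepted step $s=(-\tau,-w)$ must therefore pass the ratio test, so $f$ decreases and $u^2\le\frac12$. We claim that $|\tau|\le\bar tu$ and that (5.2) is preserved.

If the linearized constraint is active, the new constraint value is $\tau^2$, and the ratio test reads

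$$Y\tau^2\le(1-\eta)(u\tau-\tfrac12\tau^2+Yc).$$

For $t=|\tau|/u$, this gives $t^2\le\frac12\eta\,\bar t\,t+(1-\frac12\eta)\bar t^{\,2}$. Hence $t\le\bar t$ and $\tau^2\le b^2(u-\tau)^2$.

If it is inactive, then $\tau=(1+2Y)u/(1+\nu)$ and $w=Y/\nu$ for some $\nu>0$, and $w<c$. Hence $0\le\tau\le3uw\le\bar tu$. The new constraint value is at most $c-w$, while $b^2(u-\tau)^2\ge b^2u^2-w$.

The claim follows, and $u_k\ge(1-\eta/4)^ku_0$ for all $k$. Superlinear convergence is impossible, whatever the memory and the radius rule.

### 5.3 The memory cannot be dropped

Apply Algorithm 2.1 to (5.1), omitting $\max[\beta_k,0]$ from (2.6). Take $Y=10$, $H_k=W$, $R(\Delta)=\Delta/2$ and exact subproblem solutions. Start with a small $u_0>0$ and $c(x_0)=h_0/\sigma=u_0^2/9$.

Suppose that $h_k=h_k^{\min}$, and that $c(x_k)/u_k^2$ and $h_k/(\sigma u_k^2)$ lie in $[0.1,0.12]$. Then $z_k\le(0.12\sigma,\,1.7)u_k^2$.

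Up to factors $1+O(u_k^2)$, the first three radii are $tu_k$ with $t=1,\frac12,\frac14$. The linearized constraint is active for these steps, and their pairs are

$$\big(\sigma t^2,\ \tfrac12(1-t)^2+10t^2\big)u_k^2.$$

The first two are strictly dominated by $z_k$ and are rejected. By (3.3), the third gains an area of order $u_k^2$ and is accepted. The two ratios return to $\frac19+O(u_k^2)$, so the pattern repeats and $u_{k+1}/u_k\to\frac34$. Theorem 4.7 thus fails for the monotone test.

## 6 Conclusion and Open Questions

Under the assumptions stated, the signed area of Gould and Toint can serve as the only acceptance test of an SQP method. It gives global convergence without a margin, a switching condition or a ratio test. With one remembered surplus, it also removes the Maratos effect without correction steps, linear independence or strict complementarity.

The results are asymptotic. We have not bounded the number of iterations that precede the fast phase, nor tested the method numerically. We also do not know whether Theorem 4.7 holds for $\mu=0$ without AS7, or whether condition (2.4) on restoration can be removed.
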